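# A SINGLE OSCILLATION INEQUALITY FOR THE WEIGHTED EMPIRICAL PROCESS, WITH SHORT PROOFS OF VANDERZANDEN'S TWO LIMIT THEOREMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of both main theorems of Vanderzanden (1980), under their original hypotheses. One is a functional law of the iterated logarithm for the weighted empirical process of i.i.d. Uniform $[0,1]$ variables, with weights satisfying Kolmogorov's growth conditions. The other is weak convergence to a continuous Gaussian process for row independent vectors in $[0,1]^k$, assuming negligible weights, asymptotically equicontinuous averaged marginals and convergent covariances. Both are deduced from one inequality, which is proved by attaching random signs to the observations and reflecting once in each coordinate.

## 1. SUMMARY

The main difficulty in a limit theorem for the weighted empirical process is to bound its oscillations. Vanderzanden (1980) does this twice, by unrelated methods. For the law of the iterated logarithm he uses a martingale, a reversed martingale and a further maximal inequality in the sample size. For weak convergence he uses fourth moments and the fluctuation inequalities of Bickel and Wichura (1971).

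Here one estimate, Theorem 4.1, serves both purposes. Section 2 derives the law of the iterated logarithm (Theorem 2.2.1) from it, and Section 3 derives weak convergence (Theorems 3.2.1 and 3.2.2). These three theorems keep Vanderzanden's numbers. The estimate itself is proved from first principles in Section 4, without chaining or covering numbers.

Three limit theorems are quoted: Kolmogorov's law for real random variables, the Lindeberg central limit theorem, and the criterion that finite-dimensional convergence and asymptotic equicontinuity imply weak convergence. The original proofs use the last two, and a multivariate extension of the first.

The individual devices are known and are credited where they appear. The closest precedent for the method is Marcus and Zinn (1984), who symmetrize weighted empirical processes on the line to obtain tail bounds and bounded laws of the iterated logarithm. The contribution here is to combine these devices into a local, multivariate bound that yields both of Vanderzanden's theorems.

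## 2. THE FUNCTIONAL LAW OF THE ITERATED LOGARITHM FOR WEIGHTED UNIFORM OBSERVATIONS

### 2.1. Introduction

Throughout this section $Y_1,Y_2,\ldots$ are i.i.d. Uniform $[0,1]$ and $c_1,c_2,\ldots$ are real constants. Put

$$\sigma_N^2=\sum_{i=1}^N c_i^2,\qquad L_N=\log\log\sigma_N^2,\qquad a_N=\sigma_N\sqrt{2L_N},$$

$$V_N(t)=\sum_{i=1}^N c_i[I(Y_i\le t)-t],\qquad X_N(t)=V_N(t)/a_N,\qquad t\in[0,1]. \tag{2.1.1}$$

We consider $X_N$ only when $\sigma_N^2>e$.

Finkelstein (1971) found the limit points of $X_N$ when every $c_i=1$. Vanderzanden (1980) treated general weights, identifying the limit points through results of Berning (1979), Kuelbs (1976) and Oodaira (1972). We identify them directly from the scalar law. The idea of reaching the unit sphere first, and then filling the ball by means of an extra direction, goes back to Finkelstein. For its Banach space form see Kuelbs (1976) and Ledoux and Talagrand (1991, Chapter 8).

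For a function $x$ on $[0,1]^k$ write

$$w_\delta(x)=\sup\{|x(s)-x(t)|:\ \max_j|s_j-t_j|\le\delta\}. \tag{2.1.2}$$

Let $B$ be the unit ball of the reproducing kernel Hilbert space of $\Gamma(s,t)=s\wedge t-st$. To describe it, let $K=\{h\in L^2[0,1]:\int h=0\}$ and set

$$g_t=I_{[0,t]}-t,\qquad Jh(t)=\langle h,g_t\rangle=\int_0^t h\quad (h\in K).$$

Let $\mathcal S$ be the countable set of rational linear combinations of the $g_t$ with $t$ rational. It is dense in $K$, because step functions are dense in $L^2$. The map $J$ is injective and $Jg_s=\Gamma(s,\cdot)$. Hence $J(K)$, with the inner product carried over from $K$, has reproducing kernel $\Gamma$, and

$$B=\{Jh:\ h\in K,\ \|h\|_2\le1\}. \tag{2.1.3}$$

### 2.2. The limit points of the normalized process

**Theorem 2.2.1.** *Let $Y_1,Y_2,\ldots$ be i.i.d. Uniform $[0,1]$, and suppose that*

$$\sigma_N^2\to\infty\qquad\text{and}\qquad \Big(\max_{i\le N}c_i^2\Big)L_N/\sigma_N^2\to0. \tag{2.2.1}$$

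*Then, with probability one, in the supremum norm the distance from $X_N$ to $B$ tends to zero and the set of limit points of $\{X_N\}$ equals $B$.*

We use two lemmas, each under the hypotheses of the theorem. For $f\in\mathcal S$ put $X_N[f]=a_N^{-1}\sum_{i\le N}c_if(Y_i)$, so that $X_N[g_t]=X_N(t)$.

**Lemma 2.2.1.** *Almost surely, $\limsup_N X_N[f]=\|f\|_2$ for every $f\in\mathcal S$.*

**Lemma 2.2.2.** *Almost surely, $\limsup_N w_{1/m}(X_N)\le48/\sqrt m$ for every $m=1,2,\ldots$*

**Proof of Theorem 2.2.1.** Fix an outcome at which both conclusions hold and every $Y_i>0$. Then $X_N(0)=0$.

*Every subsequence has a uniformly convergent subsequence.* By Lemma 2.2.2 with $m=1$, the sequence is uniformly bounded. A diagonal selection gives convergence at every rational point. Lemma 2.2.2 then shows that the selected subsequence is uniformly Cauchy and that its limit is continuous.

*Every limit point lies in $B$.* Suppose $X_{N'}\to x$ uniformly. Then $\lim X_{N'}[f]$ exists for each $f\in\mathcal S$ and is linear in $f$ over the rationals. By Lemma 2.2.1 for $\pm f$, its modulus is at most $\|f\|_2$. It therefore extends to a linear functional of norm at most one on $K$, so

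$$\lim X_{N'}[f]=\langle h,f\rangle\quad(f\in\mathcal S)\qquad\text{for some } h\in K,\ \|h\|_2\le1. \tag{2.2.2}$$

Taking $f=g_t$ gives $x=Jh$ at the rationals, and hence everywhere. Thus $x\in B$. Together with the first step, this shows that the distance from $X_N$ to $B$ tends to zero.

*Every point of $B$ is a limit point.* Let $f\in\mathcal S$ with $\|f\|_2>0$. Choose a uniformly convergent subsequence along which $X_N[f]\to\|f\|_2$. Then $\langle h,f\rangle=\|f\|_2$ in (2.2.2), which forces $h=f/\|f\|_2$. These vectors are dense in the unit sphere of $K$. Since the set of limit points is closed and $\|Jh\|_\infty\le\|h\|_1\le\|h\|_2$, that set contains $Jh$ for every unit vector $h\in K$.

Now let $h\in K$ with $\|h\|_2<1$. Choose a unit vector $e_n\in L^2$ supported on $[0,1/n]$ and orthogonal to both $1$ and $h$. Then $h_n=h+(1-\|h\|_2^2)^{1/2}e_n$ is a unit vector of $K$, and

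$$\|Jh_n-Jh\|_\infty\le\|e_n\|_1\le n^{-1/2}.$$

So $Jh$ is a limit point too. □

**Proof of Lemma 2.2.1.** Kolmogorov's (1929) law is the following. Let $\xi_i$ be independent, centered, real random variables with $s_N^2=\sum_{i\le N}E\xi_i^2\to\infty$. Suppose $|\xi_N|\le b_N$ for constants $b_N=o\big(s_N/\sqrt{\log\log s_N^2}\big)$. Then

$$\limsup_N\ (2s_N^2\log\log s_N^2)^{-1/2}\sum_{i\le N}\xi_i=1\quad\text{a.s.}$$

If $\|f\|_2>0$, apply this to $\xi_i=c_if(Y_i)$. Here $s_N=\|f\|_2\sigma_N$, and the hypotheses follow from (2.2.1) because $f$ is bounded with mean zero. If $\|f\|_2=0$, then $X_N[f]=0$ almost surely. Since $\mathcal S$ is countable, one null set serves for all $f$. □

**Proof of Lemma 2.2.2.** Fix $m$. Group the indices into the finite blocks $\{n:2^{r-1}<\sigma_n^2\le2^r\}$, ignoring empty blocks, and let $N=N(r)$ be the last index of block $r$. Uniformly for $n$ in that block, $L_n=\log r+O(1)$. Hence $a_N\le2a_n$ throughout the block when $r$ is large.

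Apply Theorem 4.1 with

$$k=1,\qquad v=\sigma_N^2/m,\qquad \lambda=\sqrt{mL_N}/\sigma_N,\qquad \varepsilon=\varepsilon_r=24\sigma_N\sqrt{L_N/m}.$$

By (2.2.1), its hypothesis $\lambda\max_{i\le N}|c_i|\le1$ holds for large $r$. We obtain

$$P\Big(\max_{n\le N}w_{1/m}(V_n)\ge\varepsilon_r\Big)\le\frac{4mL_Ne^{L_N}}{\cosh(3L_N)-1}=O\Big(\frac{\log r}{r^2}\Big).$$

These probabilities are summable in $r$. For large $r$ we have $\varepsilon_r\le48a_n/\sqrt m$ throughout block $r$, so the Borel–Cantelli lemma completes the proof. □

## 3. WEAK CONVERGENCE FOR ROW INDEPENDENT VECTORS IN THE UNIT CUBE

### 3.1. Introduction

For each $N$, let $Y_{Ni}=(Y_{Ni1},\ldots,Y_{Nik})$, $i\le N$, be random vectors in $[0,1]^k$, and let $c_{Ni}$ be real constants with $\sigma_N^2=\sum_i c_{Ni}^2>0$. With vectors ordered coordinatewise, put

$$Z_N(t)=\frac1{\sigma_N}\sum_{i=1}^N c_{Ni}[I(Y_{Ni}\le t)-P(Y_{Ni}\le t)],\qquad t\in[0,1]^k. \tag{3.1.1}$$

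The paths of $Z_N$ lie in the Skorohod space $(D_k,d)$ of Bickel and Wichura (1971).

For $k=1$ and independent observations, convergence of $Z_N$ was studied by Koul (1970), Withers (1975) and Shorack (1979). Textbook accounts are in Shorack and Wellner (1986, Section 3.3) and Koul (2002, Section 2.2). Marckert (2008) gives an elementary proof for unweighted i.i.d. uniform variables. Vanderzanden (1980) reached general $k$ through the Bickel–Wichura inequalities.

A later route goes through general theorems on triangular arrays, such as those of Alexander (1987) and Pollard (1990). Written out in full, it consists of symmetrization, a covering number bound for orthants, chaining, and control of a random metric. The proof below keeps the symmetrization and replaces the other three steps by a reflection argument on slabs.

### 3.2. Equicontinuity and weak convergence

**Theorem 3.2.1.** *Suppose that $Y_{N1},\ldots,Y_{NN}$ are independent for each $N$, that*

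$$\max_{i\le N}c_{Ni}^2/\sigma_N^2\to0, \tag{3.2.1}$$

*and that for $j=1,\ldots,k$*

$$\lim_{\delta\to0}\limsup_{N\to\infty}\sup_{x\in[0,1]}\frac1{\sigma_N^2}\sum_{i=1}^N c_{Ni}^2P(x<Y_{Nij}\le x+\delta)=0. \tag{3.2.2}$$

*Then*

$$\lim_{\delta\to0}\limsup_{N\to\infty}P(w_\delta(Z_N)\ge\varepsilon)=0\qquad\text{for every }\varepsilon>0. \tag{3.2.3}$$

**Theorem 3.2.2.** *Suppose that the hypotheses of Theorem 3.2.1 hold and that $\operatorname{Cov}(Z_N(s),Z_N(t))$ has a limit $\Gamma(s,t)$ for all $s,t\in[0,1]^k$. Then $Z_N$ converges weakly in $(D_k,d)$ to a centered Gaussian process with covariance $\Gamma$ and almost surely continuous paths.*

**Proof of Theorem 3.2.1.** Fix $\lambda>0$. By (3.2.1), for large $N$ Theorem 4.1 applies to row $N$ with the weights $c_{Ni}/\sigma_N$, whose squares sum to one. By (3.2.2), the quantity $v=v_{N,m}$ of that theorem satisfies $\lim_m\limsup_N v_{N,m}=0$. Since $w_\delta$ is monotone in $\delta$,

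$$\lim_{\delta\to0}\limsup_{N\to\infty}P(w_\delta(Z_N)\ge\varepsilon)\le\frac{k2^{k+1}\lambda^2}{\cosh(\lambda\varepsilon/(8k))-1}.$$

Let $\lambda\to\infty$. □

**Proof of Theorem 3.2.2.** This last step is the same as Vanderzanden's and uses the following standard criterion. If processes with paths in $D_k$ satisfy (3.2.3) and their finite-dimensional distributions converge, then they converge weakly in $(D_k,d)$ to a process with continuous paths and the limiting finite-dimensional distributions. See Wichura (1969, Theorem 2), or van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8), where convergence is obtained for the stronger uniform metric.

A finite linear combination $\sum_p\alpha_pZ_N(t_p)$ is a sum of independent centered variables, each bounded by $\sum_p|\alpha_p|\max_i|c_{Ni}|/\sigma_N\to0$. Its variance tends to $\sum_{p,q}\alpha_p\alpha_q\Gamma(t_p,t_q)$. By Lindeberg's theorem, or by Chebyshev's inequality if this limit is zero, it converges in law to the centered normal distribution with that variance. The Cramér–Wold device gives finite-dimensional convergence, and Theorem 3.2.1 gives (3.2.3). □

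## 4. APPENDIX: THE OSCILLATION INEQUALITY

This section uses no result from Sections 2 and 3. Let $Y_1,\ldots,Y_N$ be independent random vectors in $[0,1]^k$ with arbitrary distributions. Let $c_1,\ldots,c_N$ be real and put $\sigma^2=\sum c_i^2$. For $n\le N$ and Borel sets $A$ define

$$V_n(A)=\sum_{i\le n}c_i[I(Y_i\in A)-P(Y_i\in A)],\qquad V_n(t)=V_n([0,t]).$$

Fix a positive integer $m$. A *slab* is one of the $km$ sets

$$H=\{y\in[0,1]^k:\ (l-1)/m<y_j\le l/m\},\qquad 1\le j\le k,\quad 1\le l\le m.$$

Put $v(H)=\sum_{i\le N}c_i^2P(Y_i\in H)$ and $v=\max_Hv(H)$. Slabs with the same $j$ are disjoint, so

$$\sum_Hv(H)\le k\sigma^2. \tag{4.1}$$

Finally, let $\psi(x)=\cosh x-1$.

**Theorem 4.1.** *If $\lambda>0$ and $\lambda\max_i|c_i|\le1$, then for every $\varepsilon>0$*

$$P\Big(\max_{n\le N}w_{1/m}(V_n)\ge\varepsilon\Big)\le\frac{k2^{k+1}\lambda^2\sigma^2e^{\lambda^2v}}{\psi(\lambda\varepsilon/(8k))}. \tag{4.2}$$

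The proof uses Lévy's inequality with several indices. Inequalities of this type are classical (see Wichura (1969) and Paranjape and Park (1973)), and we include the proof of the one needed. Let $\eta_1,\ldots,\eta_N$ be independent fair signs, independent of all other variables.

**Lemma 4.1.** *For fixed $y_1,\ldots,y_N\in\mathbb R^q$ and real $b_1,\ldots,b_N$, let $S(t)=\sum_i\eta_ib_iI(y_i\le t)$. Then*

$$E\psi\Big(\max_{t\in\mathbb R^q}|S(t)|\Big)\le2^qE\psi\Big(\sum_i\eta_ib_i\Big).$$

**Proof.** Every nonzero value of $S$ is taken on the finite grid $\prod_{j\le q}\{y_{1j},\ldots,y_{Nj}\}$. Let $G_j$ be the set of grid points whose coordinates $j+1,\ldots,q$ are maximal, and let $M_j=\max_{G_j}|S|$. Then $M_q=\max|S|$ and $M_0=|\sum_i\eta_ib_i|$. It suffices to prove

$$P(M_j>x)\le2P(M_{j-1}>x)\qquad(x\ge0,\ 1\le j\le q), \tag{4.3}$$

since we may then iterate and integrate against $\psi'(x)\,dx$.

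List $G_j$ in order of nondecreasing $j$th coordinate. Let $A_t$ be the event that $t$ is the first point of the list with $|S(t)|>x$. Let $t'\in G_{j-1}$ be $t$ with its $j$th coordinate raised to the maximum.

Reverse the signs $\eta_i$ for which $y_{ij}>t_j$. This preserves probabilities, leaves $A_t$ and $S(t)$ unchanged, and turns $S(t')$ into $2S(t)-S(t')$. These two numbers have average $S(t)$, so on $A_t$ at least one of them exceeds $x$ in modulus. Hence $P(A_t)\le2P(A_t\cap\{M_{j-1}>x\})$. Summing over $t\in G_j$ gives (4.3). □

**Proof of Theorem 4.1.** For each slab put

$$M_H=\max_{n\le N}\sup_{t\in[0,1]^k}|V_n(H\cap[0,t])|.$$

By continuity from above, suprema over $t$ may be restricted to rational points and are therefore measurable.

Suppose that $s\le t$ differ in just one coordinate, and by at most $1/m$. Then $[0,t]\setminus[0,s]$ is covered by at most two disjoint slabs. Each contributes $V_n(H\cap[0,t])-V_n(H\cap[0,s])$ to $V_n(t)-V_n(s)$. Changing one coordinate at a time therefore gives

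$$\max_{n\le N}w_{1/m}(V_n)\le4k\max_HM_H. \tag{4.4}$$

Fix $H$. Write $\xi_i(t,n)=\lambda c_iI(Y_i\in H)\,I(Y_i\le t,\ i\le n)$, and let $\|\cdot\|$ be the supremum norm over $(t,n)$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Jensen's inequality, the symmetry of each $\xi_i-\xi_i'$, and convexity give, in that order,

$$E\psi\big(\tfrac12\lambda M_H\big)\le E\psi\Big(\tfrac12\Big\|\sum_i(\xi_i-\xi_i')\Big\|\Big)=E\psi\Big(\tfrac12\Big\|\sum_i\eta_i(\xi_i-\xi_i')\Big\|\Big)\le E\psi\Big(\Big\|\sum_i\eta_i\xi_i\Big\|\Big).$$

Condition on the $Y_i$ and apply Lemma 4.1 to the points $(Y_i,i)\in\mathbb R^{k+1}$, with $b_i=\lambda c_iI(Y_i\in H)$. Since $E\cosh W=Ee^W$ for a symmetric variable $W$, we get

$$\begin{aligned}
E\psi\big(\tfrac12\lambda M_H\big)&\le2^{k+1}E\psi\Big(\sum_i\eta_i\lambda c_iI(Y_i\in H)\Big)\\
&=2^{k+1}\Big(\prod_i\big[1+P(Y_i\in H)\psi(\lambda c_i)\big]-1\Big)\\
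&\le2^{k+1}\big(e^{\lambda^2v(H)}-1\big)\ \le\ 2^{k+1}\lambda^2v(H)e^{\lambda^2v}.
\end{aligned} \tag{4.5}$$

The last line uses $\psi(x)\le x^2$ for $|x|\le1$, and $e^x-1\le xe^x$.

By (4.4) and Markov's inequality, the probability in (4.2) is at most

$$\sum_HE\psi\big(\tfrac12\lambda M_H\big)\Big/\psi(\lambda\varepsilon/(8k)).$$

Now (4.5) and (4.1) give (4.2). □

**Remarks on Theorem 4.1.**

(1) The reduction (4.4) to slabs is essentially the one in Vanderzanden (1980), which follows Billingsley (1968). The symmetrization is the usual one, as in Ledoux and Talagrand (1991, Lemma 6.3).

(2) The choice of $\psi$ is what lets one inequality serve both theorems. Because $\psi$ is quadratic at zero, (4.5) carries the factor $v(H)$, and the number of slabs drops out of the sum. This is why no rate is needed in (3.2.2). Because $\psi$ grows exponentially, the same bound is strong enough for Lemma 2.2.2.

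(3) The index $i$ is treated as one more coordinate of the $i$th observation. The maximum over the sample size thus costs a factor of $2$ and needs no separate argument.
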